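\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\xt}{\widetilde x}
\newcommand{\xh}{\widehat x}
\newcommand{\Mh}{\widehat M}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Mean-Square and Concentration Bounds for Markovian Stochastic Approximation: A Universal Reduction to Martingale Noise}
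\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that guarantees for stochastic approximation (SA) under finite-variance martingale noise carry over to Markovian noise, for the same iteration and without access to their proofs. The mean field only has to be Lipschitz. The norm is arbitrary, the noise may be multiplicative, the iterates may be unbounded, and no contraction, stability or Lyapunov condition is imposed. Let $\tau$ be the mixing time and $\beta_k$ the stepsize. If $\tau\sum_k\beta_k^2$ is small, we construct a copy of the iteration that is driven by an exact martingale difference sequence. It tracks the Markovian iterates at all times, on an event of probability close to one that is independent of the Markov chain. Every mean-square bound for martingale noise of variance $\sigma^2$ therefore holds for Markovian noise, with $\sigma^2$ replaced by $O(\tau\sigma^2)$ and up to a tracking error of order $\tau\beta_k\log(1/\beta_k)$. With $O(\tau\sigma^2\log(1/\delta))$ in place of $\sigma^2$, the same bound holds with probability $1-\delta$. The reduction is sharp in two respects: the variance can be brought arbitrarily close to the long-run variance of the noise, and tracking is impossible in general if $\sum_k\beta_k^2=\infty$. As consequences, we obtain Markovian versions of the $O(1/k)$ rate for nonlinear two-time-scale SA, the optimal last-iterate rates for nonexpansive SA, and the sub-Gaussian maximal bound for contractive SA.
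\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation; Markovian noise; mean-square error bound; concentration bound; coupling

\section{Introduction}
Stochastic approximation (SA) solves a fixed-point equation by taking small steps along noisy evaluations of the operator \citep{KY}. Its finite-time theory is usually developed first for martingale difference noise, where the noise term drops out of a drift inequality after conditioning. In reinforcement learning and adaptive control, however, the samples come from a single trajectory of a Markov chain. The noise is then conditionally biased, and it is correlated with the iterate at which it is evaluated.

For this reason, results about SA tend to be proved several times. A mean-square bound for martingale noise comes first, and separate analyses then supply the mean-square bound for Markovian noise and the concentration bounds. The standard tools for the Markovian step are conditioning on the iterate one mixing time earlier \citep{BRS,SY,CMSS} and the Poisson equation \citep{BMP,KMMW}. Both leave a remainder that is not a martingale difference. It must be carried through the original proof, which is laborious when that proof is more than a one-step Lyapunov argument.

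Chandak \citep{Chandak26} recently derived mean-square and concentration bounds for contractive SA with multiplicative martingale noise from one set of auxiliary iterates. He proposed extending the analysis to other noise models and other algorithms. We address both directions together, by asking whether Markovian noise needs a separate analysis at all. For Lipschitz iterations with square-summable stepsizes, we show that it does not. The \emph{statement} of a mean-square theorem for martingale noise already implies mean-square and concentration theorems for Markovian noise.

\subsection{Our Contributions}
Our main contribution is a reduction between the two noise models. Several new bounds follow from it.
\begin{itemize}
\item \textbf{Reduction to martingale noise:} Theorem~\ref{thm:ms} couples the Markovian iterates with a martingale-driven copy of the same iteration. The construction is used only in the analysis, and it has two steps.
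\begin{itemize}
\item \textbf{Randomly delayed auxiliary iterates:} The auxiliary iterates follow the noiseless iteration. At independent random times they receive the accumulated effect of one block of past noise. A block has size $O(\tau)$ and is released with probability $O(1/\tau)$ per step. The conditional variance is therefore $O(\tau)$ at every step and in every norm, whereas the Poisson equation alone gives the uniform bound $O(\tau^2)$.
\item \textbf{Exact cancellation of the bias:} The noise of the auxiliary iterates still has a bias of order $\tau\beta_k$. We cancel it by a large jump that occurs with probability of order $\tau\beta_k^2$. With square-summable stepsizes, it is likely that no jump ever occurs. The jump probabilities do not depend on the Markov chain, so expectations transfer even though the iterates are unbounded.
\end{itemize}
\item \textbf{Concentration:} Reweighting the blocks in the same construction turns a mean-square bound for martingale noise into a high-probability bound for Markovian noise (Theorem~\ref{thm:conc}).
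\item \textbf{Sharpness:} The variance in the reduction is asymptotically optimal (Remark~\ref{rem:sharp}). Square-summability of the stepsizes is necessary (Theorem~\ref{thm:nec}).
\item \textbf{Consequences:} We apply the reduction to contractive, two-time-scale and nonexpansive SA (Corollaries~\ref{cor:contr}--\ref{cor:nonexp}).
\end{itemize}

\subsection{Related Work}
Earlier work either treats one class of iterations or gives a general tool under an additional structural hypothesis.

\paragraph{Bounds for specific iterations.} Mean-square bounds under Markovian noise are known for linear SA \citep{BRS,SY}, nonconvex problems \citep{KMMW} and contractions in arbitrary norms \citep{CMSS}. Finite-time bounds are also known for nonexpansive maps \citep{BZ} and two-time-scale SA \citep{CHB}. Maximal concentration bounds with multiplicative noise were obtained in \citep{CMZ,Chandak26} for martingale noise and in \citep{QXLZ,AMZ} for Markovian noise. Projected two-time-scale SA is treated in \citep{SBM}.

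\paragraph{General-purpose results.} The closest work in its aim is that of Haque and Maguluri \citep{HM}. Their theorem takes a smooth Lyapunov function with a negative drift as input, and returns a mean-square bound under Markovian noise. It allows unbounded Markovian noise, which we do not. Our reduction needs no Lyapunov function and applies to arbitrary functionals of the trajectory. Agarwal and Duchi \citep{AD} transfer regret bounds of stable online algorithms to mixing data. Discarding samples \citep{NWBJN} and multilevel batching \citep{DL} reduce the bias by changing the algorithm. Attia and Koren \citep{AK} reduce light-tailed noise to bounded noise within the martingale model.

\paragraph{Techniques.} Correcting the iterate by a solution of the Poisson equation is classical \citep{BMP,KY}. Auxiliary iterates that absorb the noise appear in \citep{BC,Chandak26}, and restarted noiseless trajectories appear in \citep{TCS}. Our random delay plays the role of the time change in a Skorokhod embedding. Shifting a mean by a rare large value is a standard device in lower bounds for mean estimation \citep{DLLO}. The measure in Lemma~\ref{lem:comp} is a discrete version of F\"ollmer's exit measure \citep{Follmer}, and Lemma~\ref{lem:tilt} is a form of the transportation argument for concentration \citep{Marton}. To our knowledge, these tools have not been combined before to represent Markovian SA by martingale SA.

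\subsection{Outline and Notation}
Section~\ref{sec:results} contains the model and the results. Section~\ref{sec:outline} describes the construction through five lemmas, and Section~\ref{sec:concl} discusses its scope. Complete proofs are in the appendices.

We write $\|\cdot\|$ for an arbitrary norm on $\RR^d$ and for the induced matrix norm. A letter without a time index, such as $x$ in $G(x)$, stands for a whole trajectory when it is the argument of a functional.

\section{Problem Formulation and Results}\label{sec:results}
We study the iteration
\begin{equation}\label{eq:SA}
x_{k+1}=x_k+B_k\big(f(x_k)-x_k+N_{k+1}\big),\qquad k\ge0,
\end{equation}
where $x_0\in\RR^d$ is deterministic and $N_{k+1}$ is the noise. The stepsizes $B_k$ are deterministic invertible matrices. Scalar matrices give ordinary SA, and block-diagonal matrices give SA with several time-scales. Put $g(x)=f(x)-x$ and $\beta_k=\|B_k\|$.

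\begin{assumption}\label{as:reg}
The map $g$ is $L$-Lipschitz for some $L>0$. The sequence $\epsilon_k:=L\beta_k$ is nonincreasing, and $\|B_{k+1}^{-1}B_k-I\|\le\epsilon_k$ for all $k$.
\end{assumption}
The stepsizes $\beta/(k+h)^a$ with $0\le a\le1$ and $h\ge1$ satisfy this once $L\ge1/\beta$. We measure the size of the noise by a function $\rho:\RR^d\to[0,\infty)$.

\begin{assumption}\label{as:scale}
For some $\kappa\ge0$, the function $\rho$ is $\kappa$-Lipschitz and $\kappa(\|g(x)\|+\rho(x))\le L\rho(x)$ for all $x$.
\end{assumption}
After enlarging $L$ if needed, this covers additive noise $\rho(x)=\sigma$, multiplicative noise $\rho(x)=\sigma(1+\|x\|^2)^{1/2}$, and relative noise $\rho(x)=\sigma\|g(x)\|$. The last assumption asks for an approximate solution of the Poisson equation along the trajectory.

\begin{assumption}\label{as:noise}
The noise is adapted to a filtration $\{\FF_k\}$ with $\FF_0$ trivial. There are an integer $\tau\ge1$ and an adapted sequence $\{u_k\}$ such that, almost surely for all $k$,
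\[
\|N_{k+1}\|\le\rho(x_k),\qquad \|u_k\|\le\tau\rho(x_k),\qquad
\big\|\EE[N_{k+1}+u_{k+1}-u_k\mid\FF_k]\big\|\le\tau\epsilon_k\rho(x_k).
\]
\end{assumption}
Both of the usual Markovian models satisfy it.

\begin{proposition}\label{prop:markov}
Let Assumptions~\ref{as:reg} and \ref{as:scale} hold. Let $N_{k+1}=N(x_k,Y_{k+1})$, where $\|N(x,y)\|\le\rho(x)$ and $Y_0$ is fixed.
\begin{enumerate}
\item Let $\{Y_k\}$ be a Markov chain with kernel $P$ and stationary law $\pi$, such that $\|P^j(y,\cdot)-\pi\|_{\mathrm{TV}}\le2^{-\lfloor j/\tmix\rfloor}$ for all $y,j$ and an integer $\tmix$. Suppose that $N(x,\cdot)$ has mean zero under $\pi$, that $N(\cdot,y)$ is $L$-Lipschitz, and that $3\tmix\epsilon_0\le1$. Then Assumption~\ref{as:noise} holds with $\tau=12\tmix$.
\item Let $Y_{k+1}$ have conditional law $P_{x_k}(Y_k,\cdot)$ given the past. Suppose the Poisson equation
\[U(x,y)=\int \big(N(x,y')+U(x,y')\big)P_x(y,dy')\]
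has a solution that is $\tau\kappa$-Lipschitz in $x$ and satisfies $\|U(x,y)\|\le\tau\rho(x)$. Then Assumption~\ref{as:noise} holds.
\end{enumerate}
\end{proposition}

We now define the processes to which \eqref{eq:SA} will be reduced. Let $\xh_k=x_k+B_ku_k$. The point $\xh_0$ is deterministic and lies within $\tau\beta_0\rho(x_0)$ of $x_0$. A \emph{martingale run of level $s^2$} is a process, on any probability space, of the form
\[
\xt_0=\xh_0,\qquad \xt_{k+1}=\xt_k+B_k\big(f(\xt_k)-\xt_k+M_{k+1}\big),
\]
where
\[
\EE[M_{k+1}\mid M_1,\dots,M_k]=0,\qquad \EE\big[\|M_{k+1}\|^2\mid M_1,\dots,M_k\big]\le s^2\rho(\xt_k)^2 .
\]
This is the noise model under which mean-square bounds are commonly stated.

\subsection{Mean-Square Reduction}
Fix an integer $K\ge2$; the choice $K=2$ is enough unless constants matter. Define
\[
m=K\tau,\qquad \Lambda=\tau L^2\sum_{k\ge0}\beta_k^2,\qquad r_k=4K^2\tau\beta_k\log\frac1{\tau L\beta_k}.
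\]
Let $\Sigma_t=N_{t+1}+\dots+N_{t+m}$, and let $\nu\ge0$ be the smallest number such that
\[\EE\big[\|\Sigma_t\|^2\mid\FF_t\big]\le m\nu^2\rho(x_t)^2\quad\text{a.s. for all }t.\]
We say that a sequence $\xt$ \emph{tracks} a sequence $x$ if
\[\|x_k-\xt_k\|\le r_k\,\rho(\xt_k)\quad\text{for all }k\ge0.\]
A pair $(G,H)$ of nonnegative Borel functionals of a trajectory is \emph{admissible} if $G(x)\le H(\xt)$ whenever $\xt$ tracks $x$. A typical example is $G(x)=\|x_k-x^*\|^2$ and $H(\xt)=(\|\xt_k-x^*\|+r_k\rho(\xt_k))^2$.

\begin{theorem}\label{thm:ms}
Suppose Assumptions~\ref{as:reg}--\ref{as:noise} hold and $\Lambda\le(600K^3)^{-2}$. Then an extension of the probability space carries a martingale run $\xt$ of level $\big(\nu+6\sqrt{\tau/K}\big)^2$ and an event $S$ with the following properties.
\begin{enumerate}
\item The event $S$ is independent of $\FF_\infty$, and $\PP(S)\ge1-2400K^6\Lambda\ge149/150$.
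\item On $S$, the run $\xt$ tracks $x$ almost surely.
\end{enumerate}
Consequently, $\EE[G(x)]\le\EE[H(\xt)]/\PP(S)$ for every admissible pair. For $K=2$, the level is at most $33\tau$.
\end{theorem}
The proof is in Appendix~\ref{app:ms}. The constants do not depend on the dimension or the norm, and we have not optimized them.

\begin{remark}[What transfers]
One martingale run serves all admissible pairs. These include last-iterate errors, residuals, errors of averaged iterates and suprema over time. Almost sure statements transfer as well, because $\EE[H(\xt)]=0$ forces $G(x)=0$ almost surely. The squared tracking radius is of order $(\tau\beta_k)^2$ up to logarithms, while the mean-square fluctuation of SA is typically of order $\tau\beta_k$.
\end{remark}

\begin{remark}[The stepsize condition]\label{rem:steps}
For $\beta_k=\beta/(k+h)^a$ with $1/2<a\le1$, the condition on $\Lambda$ holds when $h$ is large. For any square-summable sequence it holds from some time onward. A finite schedule $B_0,\dots,B_n$ can be continued by $B_{n+j}=B_n/(1+j\epsilon_n)$, which preserves Assumption~\ref{as:reg} and adds at most $\tau\epsilon_n$ to $\Lambda$. In the models of Proposition~\ref{prop:markov}, a small constant stepsize $\beta$ is thus covered for a number of steps of order $1/(\tau L^2\beta^2)$.
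\end{remark}

\begin{remark}[The variance is optimal]\label{rem:sharp}
In Proposition~\ref{prop:markov}(a), take the Euclidean norm, $\rho\equiv1$, and noise that does not depend on $x$. As $K\to\infty$, the level in Theorem~\ref{thm:ms} tends to the long-run variance $\sigma_\infty^2=\lim_n n^{-1}\EE\|N_1+\dots+N_n\|^2$. No smaller level is possible. To see this, let $g=0$, use a constant stepsize $\beta$ for $n=\lfloor1/\beta\rfloor$ steps, and let $\beta\to0$. Then $\Lambda\to0$, $r_n^2=o(\beta)$ and $\EE\|x_n-x_0\|^2=\sigma_\infty^2\beta+o(\beta)$. A run of level $s^2$ has $\EE\|\xt_n-\xt_0\|^2\le s^2\beta$, so the conclusion of the theorem requires $s^2\ge\sigma_\infty^2$. For a sign that flips with probability $1/t$, we have $\sigma_\infty^2=t-1$. The linear dependence on the mixing time is therefore unavoidable.
\end{remark}

\subsection{Concentration Bound}
Let $\Risk(H,s^2)$ be the supremum of $\EE[H(\xt)]$ over all martingale runs of level $s^2$. A mean-square theorem for martingale noise is an upper bound on this quantity.

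\begin{theorem}\label{thm:conc}
Suppose the conditions of Theorem~\ref{thm:ms} hold with $K=2$. For every admissible pair and every $p\ge1$,
\[\big(\EE[G(x)^p]\big)^{1/p}\le1.01\,\Risk(H,60p\tau).\]
In particular, for every $\delta\in(0,1/e)$,
\[\PP\Big(G(x)\le3\,\Risk\big(H,\,60\tau\log(1/\delta)\big)\Big)\ge1-\delta .\]
\end{theorem}
The proof is in Appendix~\ref{app:conc}.

\begin{remark}[Dependence of the stepsize on $\delta$]
The condition on $\Lambda$ does not involve $\delta$. However, the martingale theorem is invoked at a variance proportional to $\log(1/\delta)$. With multiplicative noise, that theorem may require an initial stepsize of order $1/\log(1/\delta)$. This is the requirement found in \citep{Chandak26}. For stepsizes $\beta/(k+h)$, some dependence on $\delta$ is needed for a sub-Gaussian tail \citep{CMZ}.
\end{remark}

\subsection{Necessity of Square-Summable Stepsizes}
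Markovian noise is known to create a bias of the order of the stepsize \citep{HCX,LM}. The next result shows that this bias rules out a general reduction as soon as $\sum_k\beta_k^2=\infty$.

\begin{theorem}\label{thm:nec}
Let the scalar stepsizes $\beta_k$ decrease to zero with $\sum_k\beta_k^2=\infty$. There is an iteration \eqref{eq:SA} in $\RR^2$ with $g=0$ and $\rho\equiv1$, driven by centered $1$-Lipschitz noise $N(x_k,Y_{k+1})$ from a chain with $\tmix=2$, that has the following property. For every martingale run of any finite level and any starting point, and under every coupling, $\|x_k-\xt_k\|\to\infty$ almost surely.
\end{theorem}

\subsection{Consequences for Specific Iterations}
In this subsection, the noise is as in Proposition~\ref{prop:markov}(a), with $\rho(x)=\sigma(1+\|x\|^2)^{1/2}$ and $\tau=12\tmix$. No projection is used. The proofs are in Appendix~\ref{app:rest}.

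Let $\zeta$ be a constant such that $\EE\|\sum_iM_i\|^2\le\zeta\sum_i\EE\|M_i\|^2$ for all martingale difference sequences. One may take $\zeta=1$ for the Euclidean norm, and $\zeta=2e\log d$ for the $\ell_\infty$ norm when $d\ge3$.

\begin{corollary}[Contractive SA]\label{cor:contr}
Let $f$ be a $\lambda$-contraction with fixed point $x^*$, and let $L\ge2+\sigma+\|f(0)\|$. Use the scalar stepsizes $\beta/(k+h)$ with $\beta\ge2/(1-\lambda)$, and put $A=\tau\beta\sigma^2\zeta/(1-\lambda)^2$. There are absolute constants $\cc_1,\cc_2\ge1$ for which the following hold.
\begin{enumerate}
\item If $p\ge1$ and $h\ge\cc_1(\tau L^2\beta^2+pA)$, then for all $k$,
\[\big(\EE\|x_k-x^*\|^{2p}\big)^{1/p}\le\cc_1\frac{h\|x_0-x^*\|^2+pA(1+\|x^*\|^2)}{k+h}.\]
\item If $\delta\in(0,1/e)$ and $h\ge\cc_2\big(\tau L^2\beta^2+A\log\frac{2+A}{\delta}\big)$, then with probability at least $1-\delta$, for all $k\ge0$,
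\[\|x_k-x^*\|^2\le\cc_2\left(\frac{h\|x_0-x^*\|^2}{\log(1/\delta)}+A(1+\|x^*\|^2)\right)\frac{\log((k+1)/\delta)}{k+h}.\]
\end{enumerate}
\end{corollary}
These are Markovian counterparts of the two main theorems of \citep{Chandak26}, and both are deduced from the mean-square theorem there. Part (a) is linear in the mixing time and has no factor $\log k$, unlike the bound in \citep{CMSS}. For the $\ell_\infty$ norm, part (b) has the product of $\log d$ and $\log((k+1)/\delta)$, where \citep{Chandak26} has their sum.

\begin{corollary}[Two-time-scale SA]\label{cor:tts}
Use the Euclidean norm, split the variable as $x=(v,w)$, and let $f=(f_1,f_2)$ be Lipschitz. Suppose that $f_1(\cdot,w)$ is a contraction, uniformly in $w$, with fixed point $v^*(w)$. Suppose also that $w\mapsto f_2(v^*(w),w)$ is a $\mu$-contraction. Let
\[B_k=\operatorname{diag}\Big(\frac{\alpha_1}{(k+h)^a}I,\ \frac{\alpha_2}{k+h}I\Big),\qquad\alpha_2\ge\frac2{1-\mu},\]
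where either $1/2<a<1$, or $a=1$ and $\alpha_2/\alpha_1$ is sufficiently small. If $h$ is sufficiently large, then $\EE\|x_k-x^*\|^2=O(k^{-a})$, where $x^*$ is the fixed point of $f$.
\end{corollary}
The best earlier mean-square rate that we know for this class under Markovian noise is $O(k^{-2/3})$ \citep{CHB}.

\begin{corollary}[Nonexpansive SA]\label{cor:nonexp}
Let $f$ be nonexpansive in the Euclidean norm and have a fixed point. Use the scalar stepsizes $\beta/(k+h)^a$ with $\beta\le1/2$ and $1/2<a<1$. If $h$ is sufficiently large, then $\EE\|f(x_k)-x_k\|^2=O(k^{-(1-a)})$.
\end{corollary}
This rate is optimal for these stepsizes, even without noise \citep{TCS}. The Markovian analysis in \citep{BZ} allows general norms but needs $a>4/5$.

\section{Proof Outline}\label{sec:outline}
We assume the conditions of Theorem~\ref{thm:ms} throughout this section. Let $\phi_k(x)=x+B_kg(x)$ be the noiseless step. For $t\le k$, let $\psi_{t,k}=\phi_{k-1}\circ\dots\circ\phi_t$, with $\psi_{t,t}$ the identity.

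We first define the random delay. On a product extension of the probability space, let $I_1,I_2,\dots$ be independent Bernoulli variables with mean $\theta=(1+1/K)/m$. We call them the coins. Starting from $T_0=0$, define
\[\ell_k=k-T_k,\qquad J_{k+1}=I_{k+1}\indi\{\ell_k\ge m\},\qquad T_{k+1}=T_k+mJ_{k+1}.\]
By time $k$, the first $T_k$ noise terms have been released, and $\ell_k$ is the delay. Blocks are released slightly faster than they arrive, so the delay stays of order $m$.

\begin{lemma}\label{lem:delay}
Let $\bar\ell_k=3Km\log(1/(\tau\epsilon_k))$. Then $\EE[\ell_k^2]\le8K^3m^2$ for all $k$, and $\PP(\exists k:\ell_k>\bar\ell_k)\le8\Lambda$.
\end{lemma}

The auxiliary iterates are $z_k=\psi_{T_k,k}(\xh_{T_k})$. They start at $\xh_0$ and satisfy
\begin{equation}\label{eq:z}
z_{k+1}=z_k+B_k\big(g(z_k)+\Mh_{k+1}\big).
\end{equation}
Here $\Mh_{k+1}=0$ if $J_{k+1}=0$, and $\Mh_{k+1}=R_{T_k,k}$ otherwise, where
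\[R_{t,k}=B_k^{-1}\big(\psi_{t+m,k+1}(\xh_{t+m})-\psi_{t,k+1}(\xh_t)\big).\]
The next lemma shows that $z_k$ is close to $x_k$, and that each released block is nearly centered.

\begin{lemma}\label{lem:window}
Let $t\le k$ be deterministic with $\ell:=k-t\le\bar\ell_k$, and let $z=\psi_{t,k}(\xh_t)$. The following hold almost surely.
\begin{enumerate}
\item We have $\rho(x_t)\le(1+\frac1{40K})\rho(z)$ and $\|x_k-z\|\le r_k\rho(z)$.
\item If $\ell\ge m$, there is an $\FF_{t+m}$-measurable vector $X_t$, not depending on $k$, with $\EE[X_t\mid\FF_t]=0$ and
\[\|X_t-\Sigma_t\|\le2.1\,\tau\rho(x_t),\qquad\|R_{t,k}-X_t\|\le14\,\epsilon_k\ell m\,\rho(x_t).\]
\end{enumerate}
\end{lemma}

Let $\GG_k$ be generated by the sets $E\cap\{(I_1,\dots,I_k)=\iota\}$ with $\iota\in\{0,1\}^k$ and $E\in\FF_{T_k(\iota)}$. These $\sigma$-fields form a filtration to which $z_k$ and $\Mh_k$ are adapted. Given the first $k$ coins, conditioning on $\GG_k$ means conditioning on $\FF_{T_k}$. It is essential that $z_k$ does not depend on the unreleased noise.

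\subsection{Mean-Square Reduction}
It remains to remove the bias of $\Mh_{k+1}$. For a $\sigma$-field $\HH$, a random vector $X$ and a weight $w\ge0$ with $\EE[w\mid\HH]\le1$, define
\[
V(w,X\mid\HH)=\EE\big[w\|X\|^2\mid\HH\big]+\frac{\|\EE[wX\mid\HH]\|^2}{1-\EE[w\mid\HH]},
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. To interpret this, reweight the law of $X$ by $w$, and put the missing mass at the point that makes the mean zero. Then $V$ is the second moment of the resulting law. The next lemma performs this operation at every step.

\begin{lemma}\label{lem:comp}
Let $w_{k+1}\ge0$ be bounded and $\GG_{k+1}$-measurable, with $\EE[w_{k+1}\mid\GG_k]\le1$. Suppose that the products $W_k=w_1\cdots w_k$ are uniformly bounded, with almost sure limit $W_\infty$, and that
\[v_k:=V(w_{k+1},\Mh_{k+1}\mid\GG_k)\le s^2\rho(z_k)^2\quad\text{for all }k.\]
Add a coordinate $\eta\in\{1,2,\dots,\infty\}$ to the sample space, and define
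\[\QQ(E,\eta=k+1)=\EE\big[\indi_EW_k(1-\EE[w_{k+1}\mid\GG_k])\big],\qquad\QQ(E,\eta=\infty)=\EE[\indi_EW_\infty].\]
Then $\QQ$ is a probability measure. Under $\QQ$, there is a martingale run $\xt$ of level $s^2$ that equals $z$ on $\{\eta=\infty\}$.
\end{lemma}

We use one family of weights for both theorems. For $t\in\{0,m,2m,\dots\}$, let $\omega_t>0$ be bounded and $\FF_{t+m}$-measurable, with $\EE[\omega_t\mid\FF_t]\le1$. Put $\gamma_k=(14K\epsilon_k\ell_k)^2$ and
\begin{equation}\label{eq:w}
w_{k+1}=\indi\{\ell_k\le\bar\ell_k\}\big(1-J_{k+1}+J_{k+1}(1-\gamma_k)\omega_{T_k}\big).
\end{equation}
We also define
\[\Pi=\prod_{k\ge0}\indi\{\ell_k\le\bar\ell_k\}(1-J_{k+1}\gamma_k),\]
which depends only on the coins.

\begin{lemma}\label{lem:weights}
For the weights \eqref{eq:w}, the following hold.
\begin{enumerate}
\item We have $v_k=0$ unless $m\le\ell_k\le\bar\ell_k$. In that case, with $t=T_k$,
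\[\sqrt{v_k}\le\sqrt\theta\,\Big(V(\omega_t,X_t\mid\FF_t)^{1/2}+\tau\rho(x_t)\Big).\]
\item We have $\EE[\Pi]\ge1-2400K^6\Lambda$, and $z$ tracks $x$ on $\{\Pi>0\}$.
\end{enumerate}
\end{lemma}
Theorem~\ref{thm:ms} follows by taking $\omega_t=1$ and $S=\{\eta=\infty\}$. The weights then depend only on the coins, so the law of the original process is unchanged.

\subsection{Concentration Bound}
For Theorem~\ref{thm:conc}, we choose $\omega_t$ to favor the trajectories on which $G(x)$ is large. This adds a second bias to each block, and the following lemma bounds the variance needed to cancel it.

\begin{lemma}\label{lem:tilt}
Let $p>1$ and $q=p/(p-1)$. Suppose that $\omega>0$, $\EE[\omega^q\mid\HH]\le1$, $\EE[X\mid\HH]=0$, and $\|X\|\le b$ for an $\HH$-measurable $b$. Then $V(\omega,X\mid\HH)\le(2p+1)b^2$.
\end{lemma}
We apply it with $b$ of order $\tau\rho(x_t)$. The blocks are reweighted but the release probability stays of order $1/\tau$, so the resulting level is of order $p\tau$.

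\section{Conclusions and Scope of the Technique}\label{sec:concl}
A Lipschitz SA iteration with Markovian noise and small square-summable stepsizes is tracked by the same iteration with martingale noise. Mean-square bounds, almost sure statements and concentration bounds therefore all follow from the martingale theory, at a cost linear in the mixing time. The reduction has the following limits.
\begin{itemize}
\item \textbf{The input theorem:} The martingale run has rare large jumps, and its noise may affect every coordinate. The theorem being transferred must allow all noise with the stated conditional second moment. A theorem for bounded or independent noise alone is not enough.
\item \textbf{Other noise models:} Assumption~\ref{as:noise} does not use the Markov property, so it also covers other dependent sequences that admit a correction $u_k$. It does require an almost sure bound by $\rho(x_k)$. Some restriction is needed here, since second moments of linear SA can diverge under unbounded geometrically ergodic noise \citep{BCDKM}.
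\item \textbf{Other algorithms:} We do not treat projections, discontinuous mean fields or data-dependent stepsizes. Whether they admit a similar reduction is open.
\end{itemize}

\appendix
\section{Proofs for the mean-square reduction (Theorem~\ref{thm:ms})}\label{app:ms}
We first collect some consequences of the assumptions. From $B_k=B_{k+1}(B_{k+1}^{-1}B_k)$ we get $\epsilon_k\le\epsilon_{k+1}(1+\epsilon_k)$. Thus $1/\epsilon_{k+1}\le1/\epsilon_k+1$ and $\epsilon_k-\epsilon_{k+1}\le\epsilon_k^2$. Summing the second inequality gives
\begin{equation}\label{eq:eps}
\tau\epsilon_k\le\tau\epsilon_0\le\Lambda .
\end{equation}
In particular, $\log(1/(\tau\epsilon_k))\ge1$. Since $y\log(1/y)\le\sqrt y$ for $y\in(0,1)$,
\begin{equation}\label{eq:cap}
12\tau\le3Km\le\bar\ell_k,\qquad\epsilon_k\bar\ell_k\le3K^2\sqrt\Lambda\le\frac1{200K}.
\end{equation}
Assumptions~\ref{as:scale} and \ref{as:noise} give
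\begin{equation}\label{eq:rho}
|\rho(\phi_k(x))-\rho(x)|\le\epsilon_k\rho(x),\quad
\rho(x_{k+1})\le(1+\epsilon_k)\rho(x_k),\quad
\rho(\xh_k)\ge(1-\tau\epsilon_k)\rho(x_k).
\end{equation}
As $m\epsilon_0\le1/200$, it follows that
\begin{equation}\label{eq:nu}
\|\Sigma_t\|\le1.02\,m\rho(x_t),\qquad\nu\le1.02\sqrt m .
\end{equation}
For each fixed $k$, the variables $x_k$, $u_k$, $z_k$ and $\Mh_k$ are bounded, so their conditional expectations are well defined.

\subsection{Proof of Lemma~\ref{lem:delay}}
Let $a=1/(Km)$, $b=a/(4K)$ and $Z_k=e^{a\ell_k}$. Recall that $\ell_{k+1}=\ell_k+1-mJ_{k+1}$. If $\ell_k\ge m$, the mean of $Z_{k+1}/Z_k$ given the first $k$ coins is
\[
e^a\big(1-\theta(1-e^{-1/K})\big)\le\exp\Big(a-a\big(1+\tfrac1K\big)\big(1-\tfrac1{2K}\big)\Big)\le e^{-b}.
\]
Here we used $1-e^{-y}\ge y-y^2/2$ and $K\ge2$. If $\ell_k<m$, then $Z_{k+1}=e^aZ_k\le e^{1/2}$. Since $a+b=(4K+1)b$,
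\[Z_{k+1}-e^{-b}Z_k=Z_{k+1}(1-e^{-a-b})\le e^{1/2}(4K+1)(1-e^{-b})\le8K(1-e^{-b}).\]
The two cases give $\EE[Z_{k+1}]\le e^{-b}\EE[Z_k]+8K(1-e^{-b})$, and so $\EE[Z_k]\le8K$ for all $k$. The bound on $\EE[\ell_k^2]$ follows from $y^2\le e^y$ for $y\ge0$.

Now suppose $\ell_k>\bar\ell_k$, and let $i=m\lfloor k/m\rfloor$. The delay grows by at most one per step, and $\bar\ell_k$ is nondecreasing. Hence
\[\ell_i>\bar\ell_i-m\ge2Km\log(1/(\tau\epsilon_i)).\]
This is impossible for $i=0$. For $i>0$, it has probability at most $8K\tau^2\epsilon_i^2$ by Markov's inequality. Since $\sum_{j\ge1}\epsilon_{jm}^2\le m^{-1}\sum_k\epsilon_k^2$, a union bound gives probability at most $8\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}
Write $\epsilon=\epsilon_t$ and $\rho_t=\rho(x_t)$. From $1/\epsilon_k\le1/\epsilon+\ell$ and \eqref{eq:cap}, we get
\[\epsilon\le1.01\,\epsilon_k,\qquad\epsilon\bar\ell_k\le\frac1{100K},\qquad e^{3\epsilon\ell}\le1.02 .\]
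By \eqref{eq:rho}, $\rho(x_i)\le e^{\epsilon\ell}\rho_t$ for $t\le i\le k$. Also,
\[\rho(z)\ge(1-\epsilon)^\ell(1-\tau\epsilon)\rho_t\ge\Big(1-\frac1{50K}\Big)\rho_t,\]
which implies the first claim of (a).

For $t\le i\le k$, let $e_i=B_i^{-1}(x_i-\psi_{t,i}(\xh_t))$. Then $e_t=-u_t$ and
\[e_{i+1}=B_{i+1}^{-1}B_i\big(e_i+N_{i+1}+g(x_i)-g(x_i-B_ie_i)\big).\]
Assumption~\ref{as:reg} therefore gives
\begin{equation}\label{eq:e}
\|e_{i+1}-e_i-N_{i+1}\|\le\big((1+\epsilon)^2-1\big)\big(\|e_i\|+\|N_{i+1}\|\big).
\end{equation}
In particular, $\|e_{i+1}\|\le e^{2\epsilon}(\|e_i\|+\|N_{i+1}\|)$, and so
\begin{equation}\label{eq:ebound}
\|e_i\|\le1.02\,(\tau+i-t)\rho_t\qquad(t\le i\le k).
\end{equation}
Using $\tau+\ell\le\frac{13}{12}\bar\ell_k$, we obtain $\|x_k-z\|\le\beta_k\|e_k\|\le\frac43\bar\ell_k\beta_k\rho(z)=r_k\rho(z)$. This proves (a).

For (b), define
\[\Delta=\Sigma_t+u_{t+m}-u_t,\qquad X_t=\Delta-\EE[\Delta\mid\FF_t],\qquad D=e_{t+m}+u_{t+m}.\]
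We compare $X_t$ with $\Delta$, then $\Delta$ with $D$, and then $D$ with $R_{t,k}$.

First, $\Delta$ is the sum of $N_{i+1}+u_{i+1}-u_i$ over $t\le i<t+m$. Assumption~\ref{as:noise} and the tower property give
\[\|X_t-\Delta\|\le1.02\,m\tau\epsilon\rho_t\le\min\{\epsilon\ell m,\ 0.01\tau\}\,\rho_t .\]
Hence $\|X_t-\Sigma_t\|\le(0.01+1.02+1)\tau\rho_t\le2.1\tau\rho_t$.

Second, $D-\Delta=e_{t+m}-e_t-\Sigma_t$. Sum \eqref{eq:e} over the block, and use \eqref{eq:ebound} and $\tau\le m/2$, to get
\[\|D-\Delta\|\le3\epsilon m\cdot1.02(\tau+m)\rho_t\le5\epsilon\ell m\rho_t .\]
We also have $\|D\|\le1.02(2\tau+m)\rho_t\le2.04\,m\rho_t$.

Third, for $t+m\le i\le k$, let $d_i=B_i^{-1}(\psi_{t+m,i}(\xh_{t+m})-\psi_{t,i}(\xh_t))$. Then $d_{t+m}=D$. The calculation behind \eqref{eq:e}, now without noise, gives $\|d_{i+1}-d_i\|\le3\epsilon\|d_i\|$ and $\|R_{t,k}-d_k\|\le\epsilon\|d_k\|$. There are at most $\ell$ such steps. Thus $\|d_i\|\le1.02\|D\|$ and
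\[\|R_{t,k}-D\|\le3\epsilon\ell\cdot1.02\|D\|\le7\epsilon\ell m\rho_t .\]
Adding the three estimates gives $\|R_{t,k}-X_t\|\le13\epsilon\ell m\rho_t\le14\epsilon_k\ell m\rho_t$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
Write $\mu_k=\EE[w_{k+1}\mid\GG_k]$ and $b_k=\EE[w_{k+1}\Mh_{k+1}\mid\GG_k]$. Since $v_k$ is finite, $b_k=0$ on $\{\mu_k=1\}$. For $E\in\GG_k$, the tower property and bounded convergence give
\begin{equation}\label{eq:alive}
\QQ(E,\eta>k)=\sum_{i\ge k}\EE[\indi_E(W_i-W_{i+1})]+\EE[\indi_EW_\infty]=\EE[\indi_EW_k].
\end{equation}
As $W_0=1$, the case $k=0$ shows that $\QQ$ has total mass one. Define
\[
M_{k+1}=\begin{cases}\Mh_{k+1},&\eta>k+1,\\ -b_k/(1-\mu_k),&\eta=k+1,\\ 0,&\eta\le k,\end{cases}
\]
and let $\xt$ be the iteration started at $\xh_0$ and driven by this noise. On $\{\eta>k\}$, the first $k$ terms of $M$ and $\Mh$ agree, so $\xt_k=z_k$ by \eqref{eq:z}.

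Let $\chi$ be a bounded nonnegative Borel function of $(M_1,\dots,M_k)$, and let $\widehat\chi$ be the same function of $(\Mh_1,\dots,\Mh_k)$. By \eqref{eq:alive} and the definition of $\QQ$,
\begin{align*}
\EE_\QQ\big[\chi\|M_{k+1}\|^2\big]
&=\EE\Big[\widehat\chi\Big(W_{k+1}\|\Mh_{k+1}\|^2+W_k\frac{\|b_k\|^2}{1-\mu_k}\Big)\Big]=\EE[\widehat\chi W_kv_k]\\
&\le s^2\,\EE[\widehat\chi W_k\rho(z_k)^2]=s^2\,\EE_\QQ\big[\chi\rho(\xt_k)^2\indi\{\eta>k\}\big].
\end{align*}
This implies the required conditional second moment bound. Since $g$ and $\rho$ are Lipschitz, it also shows by induction that every $M_k$ is square integrable. In the same way,
\[\EE_\QQ[\chi M_{k+1}]=\EE\big[\widehat\chi\,(W_{k+1}\Mh_{k+1}-W_kb_k)\big]=0 .\]
Hence $\xt$ is a martingale run of level $s^2$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}
If $\ell_k<m$, then $\Mh_{k+1}=0$. If $\ell_k>\bar\ell_k$, then $w_{k+1}=0$. In both cases $v_k=0$.

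Otherwise, fix the first $k$ coins and let $t=T_k$. By \eqref{eq:cap}, $0<\gamma_k<1$. Put $w=(1-\gamma_k)\omega_t$ and $\mu=\EE[w\mid\FF_t]$, so that $\mu\le1-\gamma_k$. Averaging over the coin $I_{k+1}$ gives
\begin{gather*}
1-\EE[w_{k+1}\mid\GG_k]=\theta(1-\mu),\qquad
\EE[w_{k+1}\Mh_{k+1}\mid\GG_k]=\theta\,\EE[wR_{t,k}\mid\FF_t],\\
\EE\big[w_{k+1}\|\Mh_{k+1}\|^2\mid\GG_k\big]=\theta\,\EE\big[w\|R_{t,k}\|^2\mid\FF_t\big].
\end{gather*}
Therefore $v_k=\theta V(w,R_{t,k}\mid\FF_t)$.

The map $X\mapsto V(w,X\mid\FF_t)^{1/2}$ satisfies the triangle inequality, because it is the Euclidean combination of two seminorms. We apply this to $R_{t,k}=X_t+(R_{t,k}-X_t)$. For the first term, $V(w,X_t\mid\FF_t)\le V(\omega_t,X_t\mid\FF_t)$ directly from the definition. For the second, Lemma~\ref{lem:window}(b) gives $\|R_{t,k}-X_t\|^2\le\gamma_k\tau^2\rho(x_t)^2$. Hence
\[
V(w,R_{t,k}-X_t\mid\FF_t)\le\Big(\mu+\frac{\mu^2}{1-\mu}\Big)\gamma_k\tau^2\rho(x_t)^2=\frac{\mu\gamma_k}{1-\mu}\tau^2\rho(x_t)^2\le\tau^2\rho(x_t)^2 .
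\]
This proves (a).

On $\{\Pi>0\}$ we have $\ell_k\le\bar\ell_k$ for all $k$, so $z$ tracks $x$ by Lemma~\ref{lem:window}(a). Finally, Lemma~\ref{lem:delay} and $\theta\le3/(2m)$ give
\[
1-\EE[\Pi]\le8\Lambda+\sum_k\theta\,\EE[\gamma_k]\le8\Lambda+\frac3{2m}\cdot196K^2\cdot8K^3m^2\sum_k\epsilon_k^2\le2400K^6\Lambda .\qed
\]

\subsection{Proof of Theorem~\ref{thm:ms}}
Take $\omega_t=1$. Since $X_t$ is centered, Lemma~\ref{lem:window}(b) gives
\[V(1,X_t\mid\FF_t)^{1/2}=\EE\big[\|X_t\|^2\mid\FF_t\big]^{1/2}\le(\sqrt m\,\nu+2.1\tau)\rho(x_t).\]
Combine this with Lemmas~\ref{lem:weights}(a) and \ref{lem:window}(a). Using $\sqrt{1+1/K}\,(1+\frac1{40K})\le1+1/K$ and then \eqref{eq:nu}, we get
\[\sqrt{v_k}\le\Big(1+\frac1K\Big)\Big(\nu+3.1\sqrt{\tau/K}\Big)\rho(z_k)\le\Big(\nu+6\sqrt{\tau/K}\Big)\rho(z_k).\]
Lemma~\ref{lem:comp} applies, with $W_k\le1$ and $W_\infty=\Pi$. It gives a martingale run of the stated level under $\QQ$. Let $S=\{\eta=\infty\}$.

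The densities that define $\QQ$ depend only on the coins. Hence $\QQ$ is the product of the original probability measure and a law for the coins and $\eta$. It is therefore an extension of the original space, and $S$ is independent of $\FF_\infty$. We have $\QQ(S)=\EE[\Pi]$. On $S$, we have $\xt=z$ and, almost surely, $\Pi>0$. Lemma~\ref{lem:weights}(b) now gives (a) and (b). For an admissible pair,
\[\QQ(S)\,\EE[G(x)]=\EE_\QQ[G(x)\indi_S]\le\EE_\QQ[H(\xt)].\]
For $K=2$, \eqref{eq:nu} bounds the level by $8.04^2\tau/2\le33\tau$. \qed

\section{Proofs for the concentration bound (Theorem~\ref{thm:conc})}\label{app:conc}
\subsection{Proof of Lemma~\ref{lem:tilt}}
We work under a regular conditional law of $(\omega,X)$ given $\HH$, and may assume $b>0$. Let $\mu=\EE[\omega]\in(0,1]$ and $y=\|\EE[\omega X]\|/\mu$. Choose a linear functional $\varphi$ of dual norm one with $\varphi(\EE[\omega X])=\mu y$. For $a\ge0$, Jensen's inequality, H\"older's inequality and Hoeffding's lemma give, in this order,
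\[\mu e^{ay}\le\EE\big[\omega e^{a\varphi(X)}\big]\le\big(\EE e^{pa\varphi(X)}\big)^{1/p}\le e^{pa^2b^2/2}.\]
The choice $a=y/(pb^2)$ yields $y^2\le2pb^2\log(1/\mu)\le2pb^2(1-\mu)/\mu$. Thus $\|\EE[\omega X]\|^2\le2pb^2(1-\mu)$. Together with $\EE[\omega\|X\|^2]\le b^2$, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}
The case $p=1$ follows from Theorem~\ref{thm:ms}, so let $p>1$ and $q=p/(p-1)$. We may assume that $G$ is bounded and bounded away from zero. Indeed, the general case follows by using the admissible pair $(\min\{G,n\}+1/n,\,H+1/n)$ and letting $n\to\infty$. Define
\[Z_t=\frac{\EE[G(x)^p\mid\FF_t]}{\EE[G(x)^p]},\qquad\omega_t=\Big(\frac{Z_{t+m}}{Z_t}\Big)^{1/q}.\]
Then $Z_0=1$ and $\EE[\omega_t^q\mid\FF_t]=1$, and so $\EE[\omega_t\mid\FF_t]\le1$.

We first bound the level. Since $m=2\tau$, Lemma~\ref{lem:window}(b) and \eqref{eq:nu} give $\|X_t\|\le4.2\tau\rho(x_t)$. With $\theta=3/(4\tau)$, Lemmas~\ref{lem:tilt}, \ref{lem:weights}(a) and \ref{lem:window}(a) yield
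\[v_k\le\frac3{4\tau}\big(4.2\sqrt{3p}+1\big)^2\tau^2\Big(\frac{81}{80}\Big)^2\rho(z_k)^2\le60p\tau\rho(z_k)^2 .\]

Next, the block weights telescope:
\[W_k=Z_{T_k}^{1/q}\prod_{i<k}\indi\{\ell_i\le\bar\ell_i\}(1-J_{i+1}\gamma_i).\]
These products are uniformly bounded. Infinitely many coins equal one, so $T_k\to\infty$ almost surely. Martingale convergence then gives $W_\infty=\Pi\,G(x)^{p-1}/(\EE[G(x)^p])^{1/q}$.

Let $\xt$ be the run given by Lemma~\ref{lem:comp}. The sequence $z$ tracks $x$ on $\{\Pi>0\}$, and $\Pi$ is independent of $x$. Therefore
\[
\Risk(H,60p\tau)\ge\EE_\QQ[H(\xt)]\ge\EE[W_\infty H(z)]\ge\EE[W_\infty G(x)]=\EE[\Pi]\,\big(\EE[G(x)^p]\big)^{1/p}.
\]
The moment bound follows from $\EE[\Pi]\ge149/150$. The tail bound follows from Markov's inequality with $p=\log(1/\delta)$, since $1.01e<3$. \qed

\section{Proofs of the remaining results}\label{app:rest}
\subsection{Proof of Proposition~\ref{prop:markov}}
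Let $\FF_k=\sigma(Y_1,\dots,Y_k)$. For (a), we solve the Poisson equation along the noiseless trajectory by setting
\[U_k(x,y)=\sum_{j\ge1}\int N\big(\psi_{k,k+j-1}(x),y'\big)P^j(y,dy').\]
A bounded function $F$ with mean zero under $\pi$ satisfies $\|P^jF(y)\|\le4\cdot2^{-j/\tmix}\sup\|F\|$. The map $\psi_{k,k+j-1}$ is $e^{j\epsilon_0}$-Lipschitz, and by Assumption~\ref{as:scale} it multiplies $\rho$ by at most $e^{j\epsilon_0}$. Moreover,
\[4\sum_{j\ge1}2^{-j/\tmix}e^{j\epsilon_0}\le4\sum_{j\ge1}e^{-j/(3\tmix)}\le12\tmix=\tau .\]
Hence $\|U_k(x,y)\|\le\tau\rho(x)$, and $U_k(\cdot,y)$ is $\tau L$-Lipschitz.

Put $u_k=U_k(x_k,Y_k)$. Separating the term $j=1$ shows that
\[u_k=\EE\big[N_{k+1}+U_{k+1}(\phi_k(x_k),Y_{k+1})\mid\FF_k\big].\]
Since $\|x_{k+1}-\phi_k(x_k)\|\le\beta_k\rho(x_k)$, replacing $\phi_k(x_k)$ by $x_{k+1}$ changes the right side by at most $\tau\epsilon_k\rho(x_k)$. This is Assumption~\ref{as:noise}.

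For (b), put $u_k=U(x_k,Y_k)$. Then $u_k=\EE[N_{k+1}+U(x_k,Y_{k+1})\mid\FF_k]$. Replacing $U(x_k,Y_{k+1})$ by $u_{k+1}$ changes the right side by at most $\tau\kappa\beta_k(\|g(x_k)\|+\rho(x_k))\le\tau\epsilon_k\rho(x_k)$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}
Use the $\ell_\infty$ norm and write $x_k=(a_k,b_k)$. Let $\Theta_1,\Theta_2,\dots$ be independent uniform angles, and let $\Theta_{-1}=\Theta_0=0$. The chain $Y_k=(\Theta_{k-1},\Theta_k)$ reaches stationarity in two steps. Define
\[N\big((a,b),(\vartheta,\vartheta')\big)=\big(\cos(a+\vartheta'),\ \sin(a+\vartheta)\big).\]
This function is bounded by one, is $1$-Lipschitz in $(a,b)$, and has stationary mean zero.

The angles $\Psi_k=a_{k-1}+\Theta_k$, $k\ge1$, are independent and uniform modulo $2\pi$. Since $a_k=a_{k-1}+\beta_{k-1}\cos\Psi_k$,
\[b_{k+1}-b_k=\beta_k\sin(\Psi_k+\beta_{k-1}\cos\Psi_k),\qquad k\ge1.\]
The sine terms are independent. By Taylor's formula, their means are $\beta_{k-1}/2+O(\beta_{k-1}^2)$. Let $\Gamma_n=\sum_{k<n}\beta_k^2$. As $\beta_k^2\le\beta_k\beta_{k-1}\le\beta_{k-1}^2$ and $\beta_k\to0$, we get $\EE[b_n]/\Gamma_n\to1/2$.

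Now let $\{\xi_k\}$ be any real martingale difference sequence with bounded second moments. Since $\sum_k\beta_k^2/\Gamma_{k+1}^2<\infty$, martingale convergence and Kronecker's lemma give $\Gamma_n^{-1}\sum_{k<n}\beta_k\xi_{k+1}\to0$ almost surely. Applied to the centered sine terms, this shows that $b_n/\Gamma_n\to1/2$. Applied to the noise of a martingale run, it shows that the second coordinate of $\xt_n$ is $o(\Gamma_n)$. Both statements hold almost surely, and hence under every coupling. \qed

\subsection{Proof of Corollary~\ref{cor:contr}}
We use Theorem~1 of \citep{Chandak26}, with the constants given in its proof. For a martingale run of level $s^2$, put $A_s=\beta s^2\sigma^2\zeta/(1-\lambda)^2$. That theorem states that if $\beta\ge2/(1-\lambda)$ and $h\ge2\beta+112A_s$, then
\begin{equation}\label{eq:input}
(k+h)\,\EE\|\xt_k-x^*\|^2\le2h\|\xh_0-x^*\|^2+28A_s\big(2+4\|x^*\|^2+8\|\xh_0-x^*\|^2\big).
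\end{equation}

For (a), take $K=2$ and $s^2=60p\tau$, so that $A_s=60pA$. Assumptions~\ref{as:reg} and \ref{as:scale} hold with $\kappa=\sigma$, and $\Lambda\le2\tau L^2\beta^2/h$. For large $\cc_1$, the conditions of Proposition~\ref{prop:markov}(a), Theorem~\ref{thm:conc} and \eqref{eq:input} therefore hold. The inequality $y\log(1/y)\le\sqrt y$ gives
\begin{equation}\label{eq:r}
r_k^2\le256\,\tau\beta_k/L .
\end{equation}
Hence $r_k^2\sigma^2\le256\Lambda\le1$ and $r_k^2\sigma^2\le128A/(k+h)$. It follows that
\[G(x)=\|x_k-x^*\|^2,\qquad H(\xt)=6\|\xt_k-x^*\|^2+\frac{256A(1+2\|x^*\|^2)}{k+h}\]
is an admissible pair. Since $\tau\beta_0\le1$, the shift of the starting point satisfies
\[h\|\xh_0-x_0\|^2\le\tau\beta\sigma^2(1+\|x_0\|^2)\le A\big(1+2\|x^*\|^2+2\|x_0-x^*\|^2\big).\]
Theorem~\ref{thm:conc}, \eqref{eq:input} and $pA\le h$ now give (a).

For (b), let $D_k=(k+h)\|x_k-x^*\|^2$, $A_*=A(1+\|x^*\|^2)$, $p_k=2\log((k+1)/\delta)$ and $C=2e\cc_1$. Let $t_j$ be the largest $k$ with $p_k\le C^jp_0$, so that $t_0=0$. For $t_j<k\le t_{j+1}$, we have
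\[C^jp_0<p_k\le C^{j+1}p_0\le Cp_{t_j+1}.\]
For all $a>0$ and $t\ge0$, we have $a\log(t+2)\le t+2+a\log a$. Taking $a=2\cc_1CA$ shows that, for large $\cc_2$,
\[t_j+h\ge\cc_1(\tau L^2\beta^2+p_kA)\qquad\text{whenever }t_j<k\le t_{j+1}.\]
We may thus apply (a), with $p=p_k$, to the iteration restarted from $(x_{t_j},Y_{t_j})$ with offset $t_j+h$. By Markov's inequality,
\[D_k\le\tfrac C2\,(D_{t_j}+p_kA_*)\]
fails with probability at most $e^{-p_k}=\delta^2/(k+1)^2$. With probability at least $1-\delta$, it holds for every $k\ge1$. On this event, induction on $j$ gives, for $t_j<k\le t_{j+1}$,
\[D_k\le C^{j+1}(D_0+Cp_0A_*)\le Cp_k\Big(\frac{D_0}{p_0}+CA_*\Big).\]
This is the bound in (b), and the case $k=0$ is trivial. \qed

\subsection{Proofs of Corollaries~\ref{cor:tts} and \ref{cor:nonexp}}
In both settings, $\|B_{k+1}^{-1}B_k-I\|\le1/(k+h)$. Assumptions~\ref{as:reg} and \ref{as:scale} therefore hold with an $L$ that does not depend on $h\ge1$. Also, $\Lambda\to0$ as $h\to\infty$, because $a>1/2$. For large $h$, Theorem~\ref{thm:ms} with $K=2$ gives a martingale run whose noise has conditional second moment at most $33\tau\sigma^2(1+\|\xt_k\|^2)$. By \eqref{eq:r}, $r_k^2=O(k^{-a})$.

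Under the hypotheses of Corollary~\ref{cor:tts}, Theorems~1 and 2 of \citep{Chandak25} state that such a run satisfies $\EE\|\xt_k-x^*\|^2=O(k^{-a})$. Hence
\[\EE\|x_k-x^*\|^2\le2.02\,\EE\big[\|\xt_k-x^*\|^2+r_k^2\rho(\xt_k)^2\big]=O(k^{-a}).\]

Under the hypotheses of Corollary~\ref{cor:nonexp}, Theorem~3 and Lemma~2(c) of \citep{TCS} state that such a run satisfies $\EE\|g(\xt_k)\|^2=O(k^{-(1-a)})$ and $\sup_k\EE\|\xt_k\|^2<\infty$. Since $g$ is $2$-Lipschitz and $a>1-a$,
\[\EE\|g(x_k)\|^2\le2.02\,\EE\big[\|g(\xt_k)\|^2+4r_k^2\rho(\xt_k)^2\big]=O(k^{-(1-a)}).\qed\]

\end{document}
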